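# Arithmetic Speed Limits to Synchronization in Networks without Short Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast small perturbations of synchrony can decay in networks of integrate-and-fire oscillators with $k\ge2$ equal inhibitory inputs each, in the limit of large girth. At every coupling strength the optimal asymptotic speed exceeds that of large random regular networks, and it is fixed by a conformal radius. More generally, consider a simply connected domain in the disk $|x|<k$ that contains zero and is symmetric about the real axis. Some compact part of it holds the nontrivial spectra of $k$-regular digraphs of arbitrarily large girth if and only if its conformal radius at zero exceeds one. Furthermore, strong expansion does not restore the spectral radius $\sqrt k$ of random networks. For $k$ divisible by 16, we construct $k$-regular digraphs of arbitrarily large girth whose second singular value is $O(\sqrt{k\ln^3k})$ and whose nontrivial eigenvalues have modulus at most 4.

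---

The wiring of a network restricts how quickly its units can coordinate. Timme, Wolf, and Geisel [1] found that randomly connected pulse-coupled oscillators synchronize at a finite speed however strongly they interact. Their explanation was that, with $k$ inputs per unit, the nontrivial adjacency eigenvalues fill a disk of radius $\sqrt k$. For random regular networks this radius has since been established rigorously. Coste proved the upper bound [2], He and Huang found the limiting eigenvalue density [3], and Bordenave and Zhu gave a quantitative lower bound [4].

Which feature of a random network is responsible for the limit? The degree alone is not, because the de Bruijn, Kautz, and Feng–Li digraphs have nontrivial spectral radius 0 or 1 [5]. These examples, however, are full of short cycles, and de Bruijn digraphs are also poor expanders [6]. Random networks look locally like a tree and expand almost optimally. For undirected graphs, the Alon–Boppana theorem says that large graphs cannot beat their covering tree, and the directed $k$-regular tree has spectral radius exactly $\sqrt k$ [5]. Directed analogues are known for almost-normal digraphs [5] and for non-backtracking operators [7]. One might therefore expect the local tree structure, perhaps together with expansion, to enforce the limit of Ref. [1].

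In this Letter we show that it does not, and we find the limit that networks without short cycles do obey. Its origin is that adjacency eigenvalues are algebraic integers. We obtain matching lower bounds and constructions for all $k\ge2$ and all coupling strengths. For large $k$ divisible by 16, we also show that nearly optimal expanders come close to this limit.

We consider the model of Ref. [1]. Each of $N$ identical integrate-and-fire oscillators receives delayed pulses of strength $\varepsilon/k<0$ from $k$ presynaptic oscillators. Draw an arc from $i$ to each of its presynaptic oscillators, and let $C$ be the adjacency matrix. To linear order, a perturbation of the synchronous state is multiplied once per period by

$$A=A_0\,\mathrm{Id}+bC,\qquad b=\frac{1-A_0}{k}.\tag{1}$$

The number $A_0\in(0,1)$ depends only on the drive, the delay, and $\varepsilon$. We include the infinite coupling limit $A_0=0$. The *nontrivial* eigenvalues $\mu$ of $C$ are those left after removing one copy of $k$. They determine the asymptotic synchronization time,

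$$\tau_{\rm syn}=-1/\ln\Lambda,\qquad \Lambda=\max_\mu|A_0+b\mu| .\tag{2}$$

For large random networks, the prediction of Ref. [1] is $\Lambda=A_0+b\sqrt k$.

A network is *$k$-regular* if all row and column sums of $C$ equal $k$. Its second singular value $\|C\|_\perp$ is then the norm of $C$ on vectors with zero sum. Walks, cycles, and distances ignore the direction of arcs unless we call them directed. The *girth* is the length of the shortest cycle. We permit loops and multiple arcs, which count as cycles of length 1 and 2 and thus disappear at large girth.

For a bounded simply connected domain $\Omega\ni0$, let $\varphi$ be the conformal map onto the unit disk with $\varphi(0)=0$ and $\varphi'(0)>0$. The *conformal radius* is $r(\Omega)=1/\varphi'(0)$.

**Theorem 1.** *Let $k\ge2$, and let $\Omega\ni0$ be a bounded simply connected domain.*

*(a) Suppose $r(\Omega)\le1$. For every compact $K\subset\Omega$ there is a $g$ such that every network with $k$ inputs per unit and all nontrivial eigenvalues in $K$ has a directed cycle of length at most $g$.*

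*(b) Suppose that $r(\Omega)>1$, and that $\Omega$ is symmetric about the real axis and lies in the disk $|x|<k$. Then there is a compact $K\subset\Omega$ which, for every $g$, contains all nontrivial eigenvalues of some $k$-regular network of girth greater than $g$.*

This fixes the speed limit. Take the infimum of $\Lambda$ over networks with $k$ inputs per unit and girth greater than $g$, and let $\Lambda_*$ be its limit as $g\to\infty$. Then $\Lambda_*$ is the unique solution of

$$r(\Omega_{\Lambda_*})=1,\qquad \Omega_\Lambda=\{x:\ |x|<k,\ |A_0+bx|<\Lambda\}.\tag{3}$$

Indeed, the convex domains $\Omega_\Lambda$ increase strictly for $A_0<\Lambda\le1$, and $\Omega_{\Lambda'}\subset\frac{\Lambda'-A_0}{\Lambda-A_0}\Omega_\Lambda$ for $\Lambda'>\Lambda$. Their conformal radius therefore increases strictly and continuously, from $0$ to $k$. If it exceeds one, part (b) applies. If it is below one, part (a) applies to the closure of $\Omega_\Lambda$ inside a slightly dilated copy of $\Omega_\Lambda$.

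The disk $|A_0+bx|<\Lambda$ has conformal radius $(\Lambda^2-A_0^2)/(b\Lambda)$, and $\Omega_{A_0+b}$ contains the unit disk. Hence

$$\frac b2+\sqrt{A_0^2+\frac{b^2}{4}}\ \le\ \Lambda_*\ \le\ A_0+b .\tag{4}$$

The first inequality is an equality for strong coupling, $A_0\le(k-1)/(3k-2)$, because the critical disk then lies inside $|x|<k$. At infinite coupling the optimal time is $1/\ln k$, half that of random networks. For $k=8$ and $A_0=0.83$, as in Fig. 2 of Ref. [1], it lies between 5.7 and 6.3 periods, compared with 8.6 for large random networks.

Our second result concerns expansion. A small $\|C\|_\perp$ excludes slow transients, since the standard deviation of the perturbation is multiplied by at most $A_0+b\|C\|_\perp$ in every period. In large networks the best possible value is about $2\sqrt{k-1}$.

**Theorem 2.** *There is an absolute constant $c$ with the following property. For every $k$ divisible by 16 and every $g\ge1$, there are arbitrarily large $k$-regular networks with*

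$$\|C\|_\perp\le c\sqrt{k\ln^3k}\tag{5}$$

*of each of two kinds:*

*(a) The girth exceeds $g$, and all nontrivial eigenvalues satisfy $|\mu|\le4$.*

*(b) Every ball of radius $g$ contains at most one cycle, and all nontrivial eigenvalues vanish.*

At infinite coupling, networks of kind (a) have $\tau_{\rm syn}\le1/\ln(k/4)$, which is asymptotically optimal as $k$ grows. Networks of kind (b) have isolated short cycles, as random networks do. These include exactly $k$ loops, because the trace of $C$ is $k$. If such self-connections are admitted, the linearized dynamics at infinite coupling reaches synchrony in finitely many periods.

We begin with the lower bound, Theorem 1(a). The use of integrality to constrain the location of algebraic numbers goes back to Fekete [8], and Kollár and Sarnak applied it to undirected graph spectra [9]. Here we combine it with the vanishing of traces.

The function $\psi(x)=\ln(x/\varphi(x))$ is holomorphic on $\Omega$, with $\psi(0)=\ln r(\Omega)\le0$. Choose $\eta>0$ such that $\ln|\varphi|\le-3\eta$ on $K$. By Runge's theorem, some polynomial $P$ is within $\eta$ of $\psi-2\eta$ on $K\cup\{0\}$. Thus $\operatorname{Re}P(x)\ge\ln|x|$ on $K$, and $\operatorname{Re}P(0)\le-\eta$.

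Suppose there is no directed cycle of length at most $g$, where $g\ge\deg P$. Let $\mu_1,\dots,\mu_m\in K$ be the nonzero nontrivial eigenvalues. Their product is a nonzero integer, and $\sum_i\mu_i^j=-k^j$ for $1\le j\le g$. Consequently

$$0\le\sum_i\ln|\mu_i|\le\operatorname{Re}\sum_iP(\mu_i)\le-m\eta+|P(k)-P(0)| .\tag{6}$$

The polynomial $\det(1-zC)$ has degree $m+1$ and equals $1+O(z^{g+1})$, so $m\ge g$. Hence $g\le|P(k)-P(0)|/\eta$, which proves Theorem 1(a). ∎

Both constructions rest on a way of removing short cycles without creating any nonzero eigenvalue. A *cover* of a network $X$ replaces the vertices by fibers of equal size and each arc by a perfect matching between fibers. We describe covers by labels on the arcs, as in the theory of voltage graphs [10].

Fix a prime $p$ and put $\omega=e^{2\pi i/p}$. For a labeling $s$ of the arcs by elements of $\mathbb F_p$, set

$$C^s_{ij}=\sum_{e:\,i\to j}\omega^{s(e)}.$$

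We call $(s_1,\dots,s_L)$ a *null sequence* if $C^{s_1}\cdots C^{s_L}=0$.

The *winding* of a closed walk is its number of forward steps minus its number of backward steps. The infinite cover $X\times\mathbb Z$ has an arc $(e,t)$ from $(i,t-1)$ to $(j,t)$ for each arc $e:i\to j$ and each integer $t$. A closed walk lifts to a closed walk of $X\times\mathbb Z$ exactly when its winding is zero.

**Lemma 1.** *Let $X$ be a regular network of degree at most $k$ that has a null sequence. For every $g$ it has a finite cover $X'$ with the same nonzero eigenvalues, including multiplicities, such that $X'\times\mathbb Z$ has girth greater than $g$. If all closed walks of length at most $g$ in $X$ have winding zero, then $X'$ itself has girth greater than $g$.*

*Proof.* We describe one round of the construction. Let $(s_1,\dots,s_L)$ be a null sequence. Fix $\ell\ge g$ with $p^\ell\ge(2k)^{g+1}$. Let $\mathbb F$ be the field with $p^{L+\ell}$ elements, $\zeta$ a generator of its multiplicative group, and $\operatorname{Tr}$ its trace to $\mathbb F_p$. Given values $\gamma(e)\in\mathbb F$, replace each arc $e:i\to j$ by the arcs

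$$(i,y)\longrightarrow(j,\ \zeta^{-1}y+\gamma(e)),\qquad y\in\mathbb F .\tag{7}$$

Call the new adjacency matrix $\hat C$. A labeling of $X$ also labels the cover, each arc inheriting the label of the arc below it. For $\xi\in\mathbb F$, put $\chi_\xi(y)=\omega^{\operatorname{Tr}(\xi y)}$ and $\gamma_\xi(e)=\operatorname{Tr}(\xi\gamma(e))$. For every vector $u$ on $X$, substitution gives

$$\hat C^{s}(u\otimes\chi_\xi)=(C^{s+\gamma_\xi}u)\otimes\chi_{\xi/\zeta}.\tag{8}$$

For labelings $\sigma_1,\dots,\sigma_m$ of $X$, the product $\hat C^{\sigma_1}\cdots\hat C^{\sigma_m}$ therefore permutes the orthogonal character spaces, with blocks

$$C^{\sigma_1+\gamma_{\xi\zeta}}\,C^{\sigma_2+\gamma_{\xi\zeta^2}}\cdots C^{\sigma_m+\gamma_{\xi\zeta^m}},\qquad\xi\in\mathbb F .\tag{9}$$

Since $\zeta,\dots,\zeta^{L+\ell}$ is a basis of $\mathbb F$, the coordinates $\gamma_{\zeta^t}(e)$ with $1\le t\le L+\ell$ may be chosen independently. We prescribe

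$$\gamma_{\zeta^t}=s_t\qquad(1\le t\le L)\tag{10}$$

and leave the other $\ell$ coordinates free. For every $\xi\ne0$, the sequence $\xi\zeta,\xi\zeta^2,\dots$ eventually runs through $\zeta,\dots,\zeta^L$. With all $\sigma_t=0$ and $m$ large, the product (9) then contains the null product. So $\hat C$ is nilpotent on the sum of the spaces with $\xi\neq0$, and it acts as $C$ on the space with $\xi=0$. The nonzero spectrum is unchanged.

The cover again has a null sequence, of length $|\mathbb F|L$. Divide the positions into consecutive blocks of length $L$, one for each $\xi\in\mathbb F$. For each block choose a null sequence $s^{(\xi)}$ of length $L$ on $X$; for now these may all coincide. If position $t$ is the $\nu$th of block $\xi$, put

$$\sigma_t=s^{(\xi)}_\nu-\gamma_{\xi\zeta^t}.\tag{11}$$

Then every product (9) contains a null product.

We use the free coordinates to open cycles. Consider a cycle of length at most $g$ in $X\times\mathbb Z$, with arcs $(e_\nu,t_\nu)$. Following the quantity $\zeta^ty$ along a lift shows that the lift closes only if

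$$\sum_\nu\pm\,\zeta^{t_\nu}\gamma(e_\nu)=0,\tag{12}$$

where the signs record the direction of traversal. For each arc $e$ that occurs, the coefficient of $\gamma(e)$ is a signed sum of distinct powers of $\zeta$, drawn from at most $g$ consecutive powers. It is nonzero because $g\le L+\ell$.

Choose the values $\gamma(e)$ one after another. Each equation (12) forbids one value for the last of its arcs to be chosen. Up to shifts in $t$, an arc occurs in fewer than $(2k)^g$ such cycles. So at most a fraction $1/(2k)$ of its $p^\ell$ options is forbidden, and we can avoid all equations (12).

Suppose the girth of $X\times\mathbb Z$ is $g_0\le g$. A cycle of length at most $g_0$ in its cover would project to a closed walk without backtracking, hence to a cycle of length $g_0$ with a closed lift. We have excluded this, so the round increases the girth. Thus $g$ rounds suffice.

For the last assertion, a cycle of length at most $g$ in $X'$ has the same winding as its projection, namely zero. It would therefore lift to a cycle of $X'\times\mathbb Z$. ∎

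Under a congruence condition, it follows that excluding all short cycles restricts the nonzero spectrum no more than excluding the directed ones.

**Lemma 2.** *Let $M$ be an irreducible nonnegative integer matrix with Perron eigenvalue $k$. Suppose that $\det(1-zM)\in1+pz^{g+1}\mathbb Z[z]$ for some prime $p$. Then some $k$-regular network of girth greater than $g$ has the same nonzero eigenvalues as $M$, including multiplicities.*

*Proof.* We first make the network regular by state splitting, following Marcus and Adler, Coppersmith, and Hassner [11]. Let $Mx=kx$ with $x$ a positive integer vector. If $x$ is not constant, some vertex $i$ of maximal weight $x_i$ has an arc to a vertex of smaller weight. It then has more than $k$ outgoing arcs. Among any $k$ integers, some nonempty subset has a sum divisible by $k$. The outgoing arcs can therefore be divided into two nonempty classes, in each of which the weights of the endpoints sum to a multiple of $k$.

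Replace $i$ by two vertices, one for each class, and give each a copy of every arc into $i$. This changes $M=RS$ into $SR$, where $R$ assigns to old vertices their copies and $S$ counts arcs from copies to old vertices. Irreducibility and the nonzero spectrum are preserved, and each copy has the column sum of its original. The new eigenvector $Sx/k$ is positive and integral, and has the same sum as $x$. The process thus ends, with all row sums equal to $k$. Repeating it for the transpose gives a $k$-regular network $G$.

By the hypothesis on the determinant, $G$ has no directed cycle of length at most $g$, and $C_G$ is nilpotent modulo $p$. Choose $t>2g$ with $C_G^{\,t+1}\equiv0\pmod p$. Let $X$ have as vertices the directed walks of length $t$ in $G$. Its arcs are the directed walks of length $t+1$, each leading from its initial to its final segment. Then $X$ is $k$-regular. It has the same numbers of closed directed walks as $G$, hence the same nonzero spectrum.

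The number of directed walks of length $t+1$ between two given vertices of $G$ is divisible by $p$. Label them so that all elements of $\mathbb F_p$ occur equally often. This defines a labeling $s$ of $X$ with

$$C_X^{\,t}\;C_X^{s}\;C_X^{\,t}=0,$$

where the outer factors are ordinary powers. Indeed, each entry is the sum of $\omega^s$ over all such walks with two fixed endpoints. So $X$ has a null sequence.

Finally, take a closed walk in $X$ of length at most $g$ and winding $w$, starting at $(e_1,\dots,e_t)$. The entry $e_{g+1}$ is never discarded along the walk, and it ends up shifted by $w$ places. Hence $e_{g+1}=e_{g+1-w}$. If $w\ne0$, this gives a closed directed walk of length $|w|\le g$ in $G$, which is impossible. Lemma 1 now applies. ∎

To prove Theorem 1(b), it remains to find a suitable spectrum. The rounding arguments that follow are in the tradition of Fekete and Szegő and of approximation by integer polynomials [8].

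**Lemma 3.** *Let $\Omega$ be as in Theorem 1(b), and let the prime $p$ divide $k$. There is a compact $K\subset\Omega$ with the following property. For every large $n$ there is a polynomial $E(z)=\prod_i(1-\mu_iz)\in1+pz\mathbb Z[z]$, with all $\mu_i\in K$, such that $t_j=k^j+\sum_i\mu_i^j$ satisfies*

$$t_j=0\quad(1\le j\le n),\qquad |t_j-k^j|\le k^j/2\quad(j>n).\tag{13}$$

*Proof.* Choose $\theta_0<1$ with $\theta_0r(\Omega)>1$. Let $\Omega'=\{|\varphi|<\theta_0\}$, and let $K$ be its closure. The set

$$Z=\{0\}\cup\{z\ne0:\ 1/z\notin\Omega'\}$$

is compact and symmetric about the real axis, and it contains a neighborhood of the disk $|z|\le1/k$. We need $E$ to have no zero on $Z$.

The map $z\mapsto\theta_0/\varphi(1/z)$ sends the complement of $Z$ conformally onto the exterior of the unit disk. So $Z$ has capacity $1/(\theta_0r(\Omega))<1$. Since capacity equals the Chebyshev constant [12], some monic polynomial $Q$ has $|Q|<1$ on $Z$. By symmetry we may take it real.

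We turn $Q$ into an integer polynomial. The monic polynomials $Q_j=z^aQ^m$, where $j=a+m\deg Q$ and $0\le a<\deg Q$, have summable maximum norms on $Z$. Choose $j_0$ so that the norms with $j\ge j_0$ sum to less than $1/3$. For $J>j_0$, add to $Q_J$ successive multiples of $Q_{J-1},\dots,Q_{j_0}$, with factors in $[0,1)$, to make all coefficients of degree at least $j_0$ integral. By the pigeonhole principle, there are two values of $J$ for which the remaining $j_0$ coefficients are as close as we like modulo 1. The difference of these two polynomials is then within $1/3$, on $Z$, of a monic integer polynomial $q$. Thus $\theta:=\max_Z|q|<1$.

Next we treat a small disk. For large $n$, the disk $\Delta=\{|z|\le\rho\}$ with $\rho=(1+1/n)/k<1$ lies in $Z$. Put

$$S(z)=\sum_{j=1}^n(kz)^j/j .$$

The Taylor coefficients of $e^{S}$ are positive, tend to zero, and equal $k^j$ for $j\le n$. Round those of degree greater than $n$ down to multiples of $p$. This gives a polynomial $E_0\in1+pz\mathbb Z[z]$. On $\Delta$ we have $|S|\le e(1+\ln n)$, so for large $n$

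$$|E_0e^{-S}-1|\le(en)^e\,\frac{p\rho^{n+1}}{1-\rho}\le\frac1{8n}.\tag{14}$$

We claim that some $E\in E_0+pz^{n+1}\mathbb Z[z]$ has no zero on $Z$ and is as close to $E_0$ on $\Delta$ as we wish. Choose $\rho_1\in(\rho,1)$ below the modulus of every root of $q$ outside $\Delta$, and put

$$E_1=E_0+p\lfloor\rho_1^{-2j}\rfloor z^{2j}$$

with $j>n$ large. Then $E_1$ is arbitrarily close to $E_0$ on $\Delta$. At the roots of $q$ outside $\Delta$ it is nonzero, and at the real ones it is positive. So $\ln E_1$ has a holomorphic branch near $\Delta\cup\{q=0\}$ that commutes with conjugation.

In particular, $E_1$ is invertible modulo $q$. For a polynomial $w$ of degree less than $\deg q$ with coefficients in $[0,p)$, let $v$ be the real polynomial of degree less than $\deg q$ with $vE_1\equiv w\pmod q$. All these $v$ obey a common bound $|v|\le B$ on $Z$. Choose $m>n$ so that $B\rho^m/(1-\theta)$ is as small as desired.

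By Runge's theorem, followed by a small Hermite correction, there is a real polynomial that approximates $\ln E_1$ on $\Delta$ and interpolates it at the roots of $z^mq$, with multiplicity. Call its exponential $h_1$. We now construct real entire functions $h_i$ and polynomials $E_i\in E_1+pz^m\mathbb Z[z]$ such that

$$h_i\equiv E_i\pmod{z^mq^i},\qquad h_i\equiv E_1\pmod q .\tag{15}$$

Given $h_i$ and $E_i$, reduce $(h_i-E_i)/(z^mq^i)$ modulo $q$. Write the remainder as $u+w$, where $u\in p\mathbb Z[z]$ and $w$ has coefficients in $[0,p)$. With $v$ as above, set

$$E_{i+1}=E_i+z^mq^iu,\qquad h_{i+1}=h_i\exp(-z^mq^iv).$$

Modulo $z^mq^{i+1}$ we have $h_{i+1}\equiv h_i-z^mq^iw\equiv E_{i+1}$, so (15) persists. Moreover, $|\ln(h_i/h_1)|\le B|z|^m/(1-\theta)$ on $Z$. Uniformly in $i$, the functions $h_i$ are thus bounded away from zero on $Z$ and close to $E_1$ on $\Delta$.

Approximate $(h_i-E_i)/(z^mq^i)$ within 1 on $Z$ by a real polynomial. Expand that polynomial in the basis $z^aq^\nu$ with $0\le a<\deg q$, and round the coefficients to multiples of $p$. The result $U_i\in p\mathbb Z[z]$ has an error bounded independently of $i$, because $\theta<1$. Hence $E=E_i+z^mq^iU_i$ differs from $h_i$ by $O(\theta^i)$ on $Z$. Taking $i$ large proves the claim.

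By (14), we may arrange that $|\ln E-S|\le1/(2n)$ on $\Delta$. This function vanishes to order at least $n+1$ at zero, and

$$-\sum_{j\ge1}\frac{t_jz^j}{j}=\ln[(1-kz)E]=-\sum_{j>n}\frac{(kz)^j}{j}+(\ln E-S).$$

So $t_j=0$ for $j\le n$. For $j>n$, Cauchy's estimate gives $|t_j-k^j|\le j\rho^{-j}/(2n)\le k^j/2$, since $(1+1/n)^j\ge j/n$. ∎

We now invoke the theorem of Kim, Ormes, and Roush [13]. Let $f=\prod_i(1-\lambda_iz)$ have integer coefficients, with $\lambda_1>|\lambda_i|>0$ for $i>1$, and let $t_j=\sum_i\lambda_i^j$. Suppose that $\sum_{a\mid j}\text{Möb}(j/a)\,t_a\ge0$ for all $j$, where Möb is the Möbius function. Then $f=\det(1-zM)$ for a primitive nonnegative integer matrix $M$.

Apply this to $f=(1-kz)E$, with $n\ge\max(g,6)$ large. By (13), the Möbius sums vanish for $j\le n$ and are at least $k^j/2-3k^{j/2}>0$ for $j>n$. Since $f\in1+pz^{g+1}\mathbb Z[z]$, Lemma 2 turns $M$ into the required network. This proves Theorem 1(b). ∎

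To control expansion as well, we take $p=2$, so that $C^s$ is a signed adjacency matrix. We use two published results, both applied to the bipartite graph that joins the rows of $C$ to its columns.

(i) Every $d$-regular network has a labeling with $\|C^s\|\le2\sqrt d$. This follows from the theorem of Marcus, Spielman, and Srivastava, in the form that allows multiple edges [14]. The associated two-sheeted cover has an adjacency matrix orthogonally equivalent to $C\oplus C^s$.

(ii) Suppose a real matrix $H$ has absolute row and column sums at most $k$. If $\alpha\le k$ and $|\mathbf 1_U^{\mathsf T}H\mathbf 1_V|\le\alpha\sqrt{|U||V|}$ for all sets $U,V$, then $\|H\|=O(\alpha(1+\ln(k/\alpha)))$. This is Lemma 3.3 of Bilu and Linial [15], whose counting argument we also follow in Lemma 4.

From now on $k\ge16$ and $g$ are fixed, and we consider sequences of regular networks of degree at most $k$ with $N\to\infty$. Call a sequence *thin* if, for some fixed $\eta>0$, every submatrix of $C$ with at most $\eta N$ rows and columns has norm at most $12\sqrt k$.

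Bounds on such submatrices survive two operations, with a smaller $\eta$. Passing to a cover with a fixed number of sheets preserves the bound, as one sees by replacing a vector by its norms on the fibers. Multiplying $C$ on the left by a 2-regular adjacency matrix at most doubles the bound.

**Lemma 4.** *In a thin sequence, draw the labels $s(e)$ one after another. Suppose that each $(-1)^{s(e)}$ has conditional mean at most $1/k$ in modulus. Then, with probability tending to one, $\|C^s\|\le\kappa:=c_0\sqrt{k\ln^3k}$, where $c_0$ is absolute.*

*Proof.* Put $\alpha=12\sqrt{k\ln k}$. If $\alpha>k$, the bound $\|C^s\|\le k$ suffices. Otherwise we verify the hypothesis of (ii). By the Cauchy–Schwarz inequality, it is enough to treat pairs $U,V$ that span a connected bipartite subgraph. Let $m=|U|+|V|$. Thinness settles the case $m\le\eta N$.

In general, $\mathbf 1_U^{\mathsf T}C^s\mathbf 1_V$ is a sum of at most $k\min(|U|,|V|)$ signs. Their conditional means contribute at most $\sqrt{|U||V|}$. By the Azuma–Hoeffding inequality, the required bound fails with probability at most

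$$2\exp[-(\alpha-1)^2m/(4k)]\le2k^{-30m}.$$

There are at most $2Nk^{2m}$ connected pairs of size $m$, so the sum over $m>\eta N$ tends to zero. ∎

**Lemma 5.** *Let $X$ run through a thin sequence, each member of which is obtained by doubling every arc of a regular network $Y$. For large $N$, the cover $X'$ of Lemma 1 can be chosen with a number of sheets independent of $N$, and with*

$$\|C_{X'}\|_\perp\le\max(\|C_X\|_\perp,\,2\kappa).$$

*Proof.* Call a list of labelings *good* if every nonempty sublist has a sum $s$ with $\|C^s\|\le2\kappa$. Through the rounds of Lemma 1 we carry a stock of null sequences whose entries together form a good list.

Initially, any fixed number of them is available. Choose independent uniform labelings $u$ of $Y$. For each, label the two copies of an arc $e$ by $u(e)$ and $u(e)+1$. This gives null sequences of length one. A sum of an odd number of these labelings has $C^s=0$. A nonempty sum of an even number gives twice a uniformly signed adjacency matrix of $Y$. By Lemma 4, the list is good with probability tending to one.

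Suppose a round starts with $1+m|\mathbb F|$ such sequences. Use the first for the prescription (10). Choose the free coordinates of each $\gamma(e)$ uniformly among the values that are not forbidden. At most a fraction $1/(2k)$ is forbidden. Hence any sum of labelings that includes a free coordinate has signs with conditional mean at most $1/k$ in modulus. The number of these sums is independent of $N$. By Lemma 4, we can choose $\gamma$ so that the list remains good when the $\ell$ free coordinates are added to it.

In particular, $\|C^{\gamma_\xi}\|\le2\kappa$ for $\xi\ne0$. By (8), the cover has $\|\hat C\|_\perp\le\max(\|C\|_\perp,2\kappa)$.

Now form $m$ null sequences on the cover by (11), using each of the remaining $m|\mathbb F|$ old sequences exactly once. A nonempty sum of new entries has the form $s+\gamma_{\xi'}$, where $s$ is a nonempty sum of entries of those remaining sequences. By (8), its signed matrix on the cover has norm $\max_\xi\|C^{s+\gamma_\xi}\|\le2\kappa$. The new list is therefore good.

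The sizes of the fields depend only on $k$, $g$, and the round. An initial stock of size independent of $N$ thus lasts for all $g$ rounds, and all intermediate sequences of covers are thin. ∎

We can now prove Theorem 2(b). Fix $d\le k/4$. Start from one vertex with $d$ loops, and apply (i) $h$ times. This gives a $d$-regular matrix $W$ on the words $\{0,1\}^h$ with $\|W\|_\perp\le2\sqrt d$. For each $j$, it preserves the space of functions of the first $j$ letters. Its submatrices with at most $2^h/\sqrt d$ rows and columns have norm at most $3\sqrt d$.

Let $D_h$ be the 2-regular de Bruijn matrix,

$$(D_hu)(x_1,\dots,x_h)=\sum_{a=0}^1u(a,x_1,\dots,x_{h-1}).$$

It sends functions of the first $j\ge1$ letters to functions of the first $j-1$. All nontrivial eigenvalues of $D_hW$ therefore vanish. The matrices $2D_hW$ form a thin sequence as $h\to\infty$, and we apply Lemma 5 to them with $36g$ in place of $g$. We obtain $4d$-regular networks $X$ with the following properties: all nontrivial eigenvalues vanish, $\|C_X\|_\perp=O(\kappa)$, and $X\times\mathbb Z$ has girth greater than $36g$.

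Every ball of radius $4g$ in $X$ contains at most one cycle. Otherwise two of its arcs would lie outside a breadth-first spanning tree. They would give two free generators of the fundamental group, each of length at most $8g+1$. Their commutator is not contractible, has winding zero, and has length at most $36g$. Its lift would contain a cycle of $X\times\mathbb Z$ that is too short. Taking $d=k/4$ proves Theorem 2(b). ∎

For Theorem 2(a), take the same $X$ with $d=k/16$. We lengthen its remaining short cycles, in the spirit of Boyle's replacement of periodic orbits in symbolic dynamics [16]. Let $T$ be the set of vertices within distance $g$ of a cycle of length at most $g$. By the property of balls just proved, each component of the subgraph induced on $T$ contains exactly one cycle.

Build a tower of $g$ two-sheeted covers of $X$. At each level start with a labeling from (i). Then change at most one label on each cycle above $T$, so that the labels on that cycle have odd sum. The cycles are vertex-disjoint, so this changes the norm by at most 2. Each of them lifts to a single cycle of twice the length. The top cover $\tilde X$ therefore has no cycle of length at most $g$ above $T$. Its fiber is $\{0,1\}^g$, and its matrix satisfies $\|\tilde C\|_\perp=O(\kappa)$.

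Let $R$ act within the fibers, as $2\,\mathrm{Id}$ above $T$ and as $D_g$ elsewhere. Define the $8d$-regular network $Y$ by

$$C_Y=R\,\tilde C .\tag{16}$$

Then $\|C_Y\|_\perp\le2\|\tilde C\|_\perp=O(\kappa)$.

To find its spectrum, let $\mathcal F_j$ be the space of functions of the vertex of $X$ and the first $j$ letters. Both factors in (16) preserve these spaces. On $\mathcal F_0$ the product acts as $2C_X$. On $\mathcal F_j/\mathcal F_{j-1}$, the matrix $\tilde C$ acts as the signed matrix used at level $j$, while $R$ acts as twice the indicator function of $T$. The nonzero eigenvalues on this quotient are thus twice those of the signed matrix restricted to the vertices above $T$. Every component there has only one cycle, so the restricted matrix has spectral radius at most 1. Hence all nontrivial eigenvalues of $Y$ have modulus at most 2.

Suppose that $Y$ had a closed walk of length at most $g$ with nonzero winding. Its projection to $X$ has the same winding, so it contains a cycle and stays within $T$. Above $T$, however, $Y$ is just $\tilde X$ with doubled arcs. We would obtain a closed walk with nonzero winding, and thus a cycle of length at most $g$, in the part of $\tilde X$ above $T$. There is none.

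Finally, double every arc of $Y$. The result is $k$-regular, with nontrivial eigenvalues of modulus at most 4. It was obtained from $W$ by covers with a fixed number of sheets and four multiplications by 2-regular matrices. Its small submatrices therefore have norm at most $48\sqrt d=12\sqrt k$, so the sequence is thin. Lemmas 1 and 5 give a cover of girth greater than $g$ that has the same nonzero spectrum and satisfies (5). This proves Theorem 2(a). ∎

These results are consistent with the random matrix prediction of Ref. [1], which concerns typical networks. They show that the prediction cannot be derived from large girth, even in combination with expansion of the quality (5). Our networks are highly structured, and each round of Lemma 1 exponentiates the length of the null sequence, so their size grows like a tower of exponentials in $g$. We do not claim that the networks of Theorem 1(b) are expanders, and their asymptotic rate may set in only after a long transient.

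In conclusion, we have found the exact limit (3) on the asymptotic speed of linearized synchronization for homogeneously coupled networks of fixed in-degree and growing girth. Sparse connectivity raises the multiplier $\Lambda$ above $A_0$ by $(1-A_0)/\sqrt k$ in random regular networks. In the best networks without short cycles, it raises it by an amount between $(1-A_0)/(2k)$ and $(1-A_0)/k$. For $k$ divisible by 16, networks with the expansion (5) achieve at most $4(1-A_0)/k$.

Theorem 1 applies equally to other dynamics whose stability is decided by a symmetric, simply connected region for the adjacency eigenvalues, such as linear consensus. It remains open whether expanders can approach the limit (3) itself, and whether it can be approached with girth proportional to $\ln N$.

---

[1] M. Timme, F. Wolf, and T. Geisel, *Topological speed limits to network synchronization*, Phys. Rev. Lett. **92**, 074101 (2004).

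[2] S. Coste, *The spectral gap of sparse random digraphs*, arXiv:1708.00530.

[3] Y. He and J. Huang, *The oriented Kesten–McKay law for random regular digraphs*, arXiv:2609.05297.

[4] C. Bordenave and Y. Zhu, *A second eigenvalue lower bound for the directed configuration model*, arXiv:2611.07104. For directed Erdős–Rényi graphs, see S. Coste and Y. Zhu, arXiv:2609.18369.

[5] O. Parzanchevski, *Ramanujan graphs and digraphs*, arXiv:1804.08028. Section 3.4 reviews the examples, including those of Feng and Li, and Theorem 10 treats almost-normal digraphs. Section 5.1 gives the spectrum of the directed tree, due to de la Harpe, Robertson, and Valette.

[6] J. C. Mehta and L. J. Schulman, *Edge expansion and spectral gap of nonnegative matrices*, arXiv:1909.12497, Sec. 3.1.

[7] T. McKenzie, *An Alon–Boppana bound for the non-backtracking operator*, arXiv:2609.17529.

[8] M. Fekete, Math. Z. **17**, 228 (1923); M. Fekete and G. Szegő, Math. Z. **63**, 158 (1955); Le Baron O. Ferguson, *Approximation by Polynomials with Integral Coefficients* (AMS, Providence, 1980).

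[9] A. J. Kollár and P. Sarnak, *Gap sets for the spectra of cubic graphs*, arXiv:2005.05379.

[10] J. L. Gross and T. W. Tucker, *Topological Graph Theory* (Wiley, New York, 1987).

[11] B. Marcus, Monatsh. Math. **88**, 239 (1979); R. Adler, D. Coppersmith, and M. Hassner, IEEE Trans. Inf. Theory **29**, 5 (1983).

[12] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, Cambridge, 1995), Chap. 5.

[13] K. H. Kim, N. S. Ormes, and F. W. Roush, J. Amer. Math. Soc. **13**, 773 (2000). This is the integer case of the spectral conjecture of M. Boyle and D. Handelman, Ann. Math. **133**, 249 (1991).

[14] A. W. Marcus, D. A. Spielman, and N. Srivastava, Ann. Math. **182**, 307 (2015); C. Hall, D. Puder, and W. F. Sawin, Adv. Math. **323**, 367 (2018).

[15] Y. Bilu and N. Linial, Combinatorica **26**, 495 (2006).

[16] M. Boyle, Ergodic Theory Dynam. Systems **3**, 541 (1983).
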